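\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Env}{\mathit{EnvR}}
\newcommand{\Rev}{\mathit{RevR}}

\title{Online Cake Division at Equilibrium Prices in Adversarial Bandits:\\ The Minimax Regret Is $\Theta(\sqrt{nT}\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cake owner hands out $T$ pieces, one at a time, to $n$ agents whose valuations are chosen by an adversary. The recipient of a piece pays her value for it, and this payment is all that the owner observes. We measure unfairness by the largest surplus that an agent could make by buying any collection of the final bundles at the prices paid for them. This Envy Regret is zero exactly at a market equilibrium over the bundles, and it bounds both pairwise envy and the owner's regret in revenue. We prove that its minimax value against adaptive adversaries is $\Theta(\sqrt{nT}\log n)$ for $T\ge n^2$. Swap regret algorithms give only $\tilde O(n\sqrt T)$. Fairness and revenue together therefore cost only a factor $\sqrt{\log n}$ more than revenue alone, with no restriction on the valuations. The method is a system of tolls that moves regret from the action being replaced to the action replacing it. With full information, it gives regret $O(\sqrt{kT}\log n)$ simultaneously against every swap of the actions that has $k$ distinct targets, however many actions are moved. For $k=1$, the earlier bounds were $\tilde O(\sqrt{nT})$.
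\end{abstract}

\noindent\textbf{Keywords:} cake division $\cdot$ envy-free pricing $\cdot$ adversarial bandits $\cdot$ swap regret $\cdot$ minimax regret

\section{Introduction}

Cake-cutting, which goes back to Steinhaus \cite{steinhaus}, asks how to share a heterogeneous resource among agents who disagree about the worth of its parts. Classical procedures question the agents first and divide afterwards. When the resource arrives over time, the owner may have to give each piece away before learning what anybody thinks of it.

Ghodsi and Mirfakhar \cite{gm} modeled this situation as an adversarial bandit. The $n$ agents are the arms, pulling an arm gives that agent the next of $T$ pieces, and the agent pays her value for it. Their aim was an algorithm that is nearly envy-free and earns nearly as much as selling everything to the best single agent. They measured fairness by the gap between the largest and the smallest accumulated valuation. They showed that this gap and the regret in revenue cannot both be sub-linear, and then turned to restricted adversaries.

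That gap, however, does not measure envy. It is zero if each of two agents values her own bundle at $1$ and the other's at $2$. It is large if one agent receives everything and pays far more than anyone else would. When agents pay, the usual notion is envy-free pricing \cite{guruswami}, under which nobody wants a different purchase at the going prices. If an agent may buy any collection of the bundles, this is the combinatorial Walrasian equilibrium of Feldman, Gravin and Lucier \cite{fgl}. We call the largest gain from such a purchase the \emph{Envy Regret}. Since one possible purchase is the whole cake, the Envy Regret also bounds the Revenue Regret. A single quantity thus captures both aims.

For revenue alone, variants of EXP3 achieve regret $O(\sqrt{nT\log n})$ against adaptive adversaries \cite{auer,neu}. The Envy Regret looks much harder, because each agent has $2^{n-1}$ possible purchases and chooses among them after the bundles are formed. The best bound of order $\sqrt T$ that we know in the literature is $\tilde O(n\sqrt T)$, through swap regret \cite{stoltz,ito,jin}.

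This work determines the minimax Envy Regret up to a constant factor. First, we give an efficient bandit algorithm with expected Envy Regret at most $60\sqrt{nT}\ln n$ against every adaptive adversary (Theorem~\ref{thm:bandit}). Then we apply the same method with full information, and show that swap regret is governed by the number $k$ of targets of the swap: one algorithm has regret $O(\sqrt{kT}\log n)$ for all $k$ at once (Theorem~\ref{thm:full}). Finally, we prove that every bandit algorithm has expected Envy Regret $\Omega(\sqrt{nT}\log n)$ when $T\ge n^2$, so the logarithm does belong outside the square root (Theorem~\ref{thm:lower}).

\subsection{Related Works}

Benad\`e et al.\ \cite{benade} obtain vanishing envy online, Gao et al.\ \cite{gao} study online market equilibria, and Kulkarni et al.\ \cite{kulkarni} study online envy-freeness with subsidies. In these works the values of an item are available when it is allocated. Procaccia et al.\ \cite{procaccia} use bandit feedback, with stochastic values and no payments.

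In the language of online learning, the Envy Regret compares with all rules that replace some set of actions by one action. It lies above both external and internal regret, and below the swap regret of Blum and Mansour \cite{bm}. The general method for a finite class $\Phi$ of rules \cite{bm,gordon} pays a factor $\sqrt{\log|\Phi|}$, which is about $\sqrt n$ here. The closest results are those of Lu et al.\ \cite{lu} and Hait et al.\ \cite{hait}. With full information they obtain regret $\tilde O(\sqrt{sT})$ against a swap, where $s$ is the smaller of the number of moved actions and one plus the number of actions not sent to the most popular image. The number $k$ of targets never exceeds $s$, and sending half of the actions to one target has $k=1$ and $s\approx n/2$. The reductions of Dagan et al.\ \cite{dagan} and Peng and Rubinstein \cite{peng} improve the dependence of swap regret on $n$, but need exponentially many rounds in $1/\epsilon$ to reach average regret $\epsilon$. On the side of lower bounds, Bacchiocchi et al.\ \cite{bacchiocchi} show that $\sqrt{nT\log n}$ is the right order of high-probability external regret in bandits. Our lower bound is of a strictly larger order.

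Several ingredients of our algorithms are standard. Weights on pairs of actions and a stationary distribution come from Foster and Vohra \cite{fv} and Hart and Mas-Colell \cite{hmc}. The linear update with several learning rates is from \cite{cms,gaillard}, and the estimator is that of implicit exploration \cite{kocak,neu}. Charging an action in order to create a negative regret term is in the spirit of corralling \cite{corral,foster}. What we add is a charge that cancels the learning cost of every replaced action and is paid only once per target.

\section{Notation and Preliminaries}

There are $n\ge2$ agents, and the cake is cut into $T$ pieces, where $T$ is known. Agent $i$ values piece $t$ at $v_{ti}\in[0,1]$, and valuations are additive. We write $x_+=\max(x,0)$, and $e_a$ is the $a$th unit vector.

\subsection{Adversarial Bandit Setting}

In round $t$ the adversary chooses $v_t\in[0,1]^n$. It is \emph{adaptive}: the choice may depend on its own randomness and on the earlier recipients. The owner then chooses a recipient $a_t$, possibly at random, without seeing $v_t$. She receives the payment $v_{ta_t}$ and observes nothing else. The \emph{bundle} of agent $j$ is $\{t:a_t=j\}$, and its \emph{price} is the total that $j$ paid. If agent $i$ bought this bundle at its price, her surplus would be
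\[
R_{ji}=\sum_{t=1}^T r_{t,ji},\qquad r_{t,ji}=\mathbb I\{a_t=j\}\,(v_{ti}-v_{tj}).
\]

\subsubsection{Revenue Regret}

The Revenue Regret compares the owner's income with selling everything to one agent:
\[
\Rev_T=\max_i\sum_{t=1}^T(v_{ti}-v_{ta_t})=\max_i\sum_jR_{ji}.
\]
For valuations fixed in advance, its expectation is the Revenue Regret of \cite{gm}.

\subsubsection{Envy Regret}

Each agent has surplus zero from her own bundle, and her best purchase consists of all bundles with positive surplus. We therefore define
\[
\Env_T=\max_i\sum_j (R_{ji})_+ .
\]
We have $\Env_T=0$ exactly when every agent's own bundle is an optimal purchase for her, that is, when the prices clear the market for the bundles. Moreover,
\[
\Rev_T\le\Env_T\qquad\text{and}\qquad \max_{i,j}R_{ji}\le \Env_T .
\]

More generally, a \emph{swap} is a map $\phi:[n]\to[n]$, and its regret is $R(\phi)=\sum_jR_{j\phi(j)}\le T$. Its \emph{targets} are the agents $\phi(j)$ with $\phi(j)\ne j$. Let $\Env^{(k)}_T$ be the largest regret of a swap with at most $k$ targets. This is the most that a coalition of $k$ agents can gain by buying bundles. Thus $\Env^{(1)}_T=\Env_T$, and $\Env^{(n)}_T$ is the swap regret.

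\subsection{Full-Information Setting}

In this variant the owner splits piece $t$ among the agents in proportions given by a probability vector $p_t$, and then observes all of $v_t$. The definitions are the same, with $r_{t,ji}=p_{tj}(v_{ti}-v_{tj})$. This is the usual experts problem with distributional regret.

\section{Fair Revenue Maximizing Algorithms}

An algorithm that controls each $R_{ji}$ separately pays a learning cost for each bundle $j$, and a buyer can collect this cost from all $n$ bundles. We make agent $j$ pay the cost of her own bundle in advance. Before she may receive pieces with a higher probability, the algorithm is fed fictitious pieces that she alone dislikes. These raise the recorded envy of the others towards her, which leaves room for the learning cost. They also conceal some of her own envy. But a buyer benefits only from her own fictitious pieces, no matter how many bundles she buys.

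\subsection{Pairwise Weights with Tolls}

Both of our algorithms use the following scheme, with parameters $b_0>0$, $\eta>0$ and $\Lambda\ge3\ln n$.

\subsubsection{Stationary Distribution}

Each agent $j$ has a \emph{scale} $b_j$, initially $b_0$, and a \emph{credit} $c_j$, initially $0$. Each ordered pair $j\ne i$ has a weight $x_{ji}>0$, initially $1$. At any moment, $p$ denotes the stationary distribution of the continuous-time Markov chain with rate $x_{ji}/b_j$ from $j$ to $i$. It is unique and positive. With $u_j=p_j/b_j$, it satisfies
\begin{equation}\label{eq:balance}
\sum_{j\ne i}u_jx_{ji}=u_i\sum_{j\ne i}x_{ij}\qquad\text{for all }i.
\end{equation}

\subsubsection{Updates and Tolls}

The state changes only through the procedure \textsc{Update}, which takes a loss vector $z$ and a vector $h\in[0,1/3]^n$ of credits. Each round begins with a call to \textsc{CollectTolls}, after which $u_j\le\eta$ for all $j$. The piece is then allocated, and one \emph{real update} is made. The real updates are specified later, and they keep the weights positive.

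\begin{algorithm}[ht]
\caption{Shared procedures}
\begin{algorithmic}
\Procedure{Update}{$z,h$}
\State $x_{ji}\gets x_{ji}\,\bigl(1+u_j(z_j-z_i)\bigr)$ for all $j\ne i$
\State $c_j\gets c_j+h_j$ for all $j$
\State For each $j$ with $c_j\ge3\Lambda$: set $b_j\gets2b_j$, $c_j\gets0$, and $x_{ji}\gets1$ for all $i\ne j$
\State Recompute $p$ and $u$
\EndProcedure
\Procedure{CollectTolls}{}
\While{$\max_ju_j>\eta$}
\State Choose $a\in\arg\max_ju_j$ and call \Call{Update}{$e_a/(2u_a),\ e_a/3$} \Comment{a \emph{toll} on $a$}
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

A toll on $a$ multiplies each $x_{ai}$ by $3/2$ and each $x_{ja}$ by $1-u_j/(2u_a)\ge1/2$. All other factors equal $1$.

The doublings of $b_j$ divide the sequence of updates into the \emph{epochs} of $j$. An update that causes a doubling belongs to the epoch that it ends, and the last epoch may be empty. For each algorithm we will check that every agent has at most $D$ epochs, for some $D\le n$. The next two lemmas assume this.

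\begin{lemma}\label{lem:basic}
Every weight is at most $n^3$ at all times, including just before a reset. Each agent earns total credit at most $4\Lambda D$, and so pays at most $12\Lambda D$ tolls.
\end{lemma}

\begin{proof}
The multiplication changes the total weight by
\[
\sum_{j\ne i}x_{ji}u_j(z_j-z_i)=\sum_iz_i\Bigl(u_i\sum_{j\ne i}x_{ij}-\sum_{j\ne i}u_jx_{ji}\Bigr),
\]
which is zero by \eqref{eq:balance}. The start of an epoch adds at most $n-1$ to the total, and there are at most $nD\le n^2$ epochs. An agent earns at most $3\Lambda+1/3\le4\Lambda$ in an epoch, and each toll earns $1/3$.
\end{proof}

\subsubsection{Moving Regret to the Target}

Let $F_{t,ji}=1+u_j(z_j-z_i)$ be the factor applied to $x_{ji}$ by the real update of round $t$, and let $h_{tj}$ be the credit that this update gives to $j$. A round belongs to the epoch that contains its real update. Let $\theta_{ji}$ be the sum, over all tolls on $i$, of the value of $p_j$ just before the toll. Since $p$ is a probability vector, Lemma~\ref{lem:basic} gives
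\begin{equation}\label{eq:theta}
\sum_j\theta_{ji}\le12\Lambda D\qquad\text{for every }i.
\end{equation}

\begin{lemma}\label{lem:transfer}
Fix $j\ne i$. Suppose that $\xi\ge0$ and $g_1,\dots,g_T$ satisfy, for every epoch $J$ of agent $j$ and its scale $b$,
\begin{equation}\label{eq:hyp}
\frac1b\sum_{t\in J}(r_{t,ji}-g_t)\le\Lambda-3\ln n+\xi+\sum_{t\in J}(\ln F_{t,ji}-h_{tj}).
\end{equation}
Then, with $b_j$ the final scale of $j$,
\[
R_{ji}\le\Lambda b_0+2\xi b_j+\sum_{t=1}^Tg_t+\frac{\theta_{ji}}\eta .
\]
\end{lemma}

\begin{proof}
Consider an epoch $J$ of scale $b$ in which $j$ earns credit $c$. During this epoch, $\ln x_{ji}$ starts at $0$ and ends at no more than $3\ln n$. A toll on $j$ raises it by $\ln(3/2)$, which exceeds the credit $1/3$ of that toll. A toll on $i$ changes it by
\[
\ln\Bigl(1-\frac{u_j}{2u_i}\Bigr)\ge-\frac{u_j}{u_i}\ge-\frac{p_j}{b\eta},
\]
because $u_j\le u_i$ and $u_i>\eta$ at that moment. Other tolls do not change it. If $\theta_{ji}(J)$ is the part of $\theta_{ji}$ arising in $J$, we obtain
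\[
\sum_{t\in J}(\ln F_{t,ji}-h_{tj})\le3\ln n-c+\frac{\theta_{ji}(J)}{b\eta}.
\]
Together with \eqref{eq:hyp}, this gives
\[
\sum_{t\in J}(r_{t,ji}-g_t)\le b(\Lambda-c)+b\xi+\frac{\theta_{ji}(J)}\eta .
\]
Now sum over the epochs. Their scales add up to at most $2b_j$. If there is only one epoch, then $b(\Lambda-c)\le\Lambda b_0$. Otherwise, each epoch but the last has $c\ge3\Lambda$, and so $b(\Lambda-c)\le-2b\Lambda$. The last epoch contributes at most $b_j\Lambda$, which is cancelled by the preceding epoch of scale $b_j/2$. In both cases the terms $b(\Lambda-c)$ add up to at most $\Lambda b_0$.
\end{proof}

\subsection{Bandit Algorithm}

Fix $k\in[n]$ and $\delta\in(0,1)$. The Envy Regret is the case $k=1$. Set
\[
\Lambda=\ln\frac{n^6}\delta,\qquad D=1+\Bigl\lceil\log_2\frac nk\Bigr\rceil,\qquad \eta=2\sqrt{\frac{k\Lambda D}{nT}},\qquad b_0=\frac k{n\eta}.
\]

\begin{algorithm}[ht]
\caption{Tolled division with bandit feedback}\label{alg:bandit}
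\begin{algorithmic}
\For{$t=1,2,\dots,T$}
\State \Call{CollectTolls}{}
\State Draw $a_t\sim p$, give piece $t$ to $a_t$, and observe the payment $v_{ta_t}$
\State \Call{Update}{$z,0$}, where $z=\dfrac{1-v_{ta_t}}{p_{a_t}+\eta}\,e_{a_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

The weights stay positive because $u_jz_{a_t}\le\eta/(p_{a_t}+\eta)<1$. An agent with $b_j\ge1/\eta$ always has $u_j\le\eta$, so she pays no more tolls and earns no more credit. Hence each agent has at most $D\le n$ epochs, and $b_j\le2/\eta$. The algorithm solves one linear system in $n$ unknowns per round, and at most $12n\Lambda D$ further systems in total.

\subsubsection{Regret Analysis}

\begin{theorem}\label{thm:bandit}
Against every adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:bandit} has
\[
\Env^{(k)}_T\le13\sqrt{knT\Lambda D}.
\]
For $\delta=1/n$, the same bound holds for $\E[\Env_T^{(k)}]$. In particular, with $k=1$ and $\delta=1/n$,
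\[
\E[\Rev_T]\le\E[\Env_T]\le60\sqrt{nT}\,\ln n .
\]
\end{theorem}

\begin{proof}
Write $S=\sqrt{knT\Lambda D}$. If $b_0<1$, then $T<4n\Lambda D/k$, so $T\le2S$ and there is nothing to prove. Assume that $b_0\ge1$.

Fix $j\ne i$ and a round $t$, and condition on everything that precedes the draw of $a_t$, including $v_t$. Write $\ell_a=1-v_{ta}$ and $s=1/b_j\le1$, so that $u_j=sp_j\le\eta$. We claim that $Z=\exp(sr_{t,ji})/F_{t,ji}$ satisfies
\begin{equation}\label{eq:step}
\E[Z]\le e^{3s\eta}.
\end{equation}

If $a_t\notin\{i,j\}$, then $Z=1$. If $a_t=i$, then $r_{t,ji}=0$ and
\[
Z=1+\frac{u_j\ell_i}{p_i+\eta-u_j\ell_i}\le1+\frac{u_j\ell_i}{p_i}.
\]
If $a_t=j$, then $F_{t,ji}=1+s\ell_j(1-\kappa)\ge1$, where $\kappa=\eta/(p_j+\eta)$. In this case
\[
e^{s\ell_j}\le1+s\ell_j+s^2\le F_{t,ji}+s\kappa+s^2\le F_{t,ji}\,(1+s\kappa+s^2),
\]
and so $Z\le e^{-s\ell_i}(1+s\kappa+s^2)\le1-s\ell_i+s\kappa+\frac32s^2$. When we average over $a_t$, the two terms containing $\ell_i$ cancel. This leaves $\E[Z]\le1+s(p_j\kappa+\frac32u_j)\le1+\frac52s\eta$, which proves \eqref{eq:step}.

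For $d\le D$, let $Y_{jid}$ be the product of $Ze^{-3s\eta}$ over the rounds in the $d$th epoch of $j$, an empty product being $1$. Whether round $t$ lies in this epoch is determined before $a_t$ is drawn, so \eqref{eq:step} gives $\E[Y_{jid}]\le1$. Put
\[
\xi=\Bigl(\max_{j,i,d}\ln Y_{jid}-\Lambda+3\ln n\Bigr)_+ .
\]
There are at most $n^3$ triples, so Markov's inequality gives $\Prob(\xi>y)\le n^6e^{-\Lambda-y}=\delta e^{-y}$ for all $y\ge0$.

By the definition of $\xi$, condition \eqref{eq:hyp} holds for every pair with $g_t=3\eta$. Lemma~\ref{lem:transfer} yields
\[
R_{ji}\le\Lambda b_0+\frac{4\xi}\eta+3\eta T+\frac{\theta_{ji}}\eta\qquad\text{for all }j\ne i.
\]
Let $\phi$ have at most $k$ targets. Sum this inequality over the pairs $(j,\phi(j))$ with $\phi(j)\ne j$, and apply \eqref{eq:theta} once for each target:
\[
R(\phi)\le\frac{k\Lambda}\eta+\frac{4n\xi}\eta+3\eta nT+\frac{12k\Lambda D}\eta\le12.5\,S+\frac{4n\xi}\eta .
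\]
With probability at least $1-\delta$ we have $\xi=0$, which proves the first claim. If $\delta=1/n$, then $\E[\xi]\le1/n$. The last term then has expectation at most $4/\eta=2S/(k\Lambda D)\le S/2$. Finally, for $k=1$ and $\delta=1/n$ we have $\Lambda=7\ln n$ and $D\le3\ln n$, and $13\sqrt{21}<60$.
\end{proof}

For $k=n$ no toll is ever collected, and the theorem recovers the known $O(n\sqrt{T\log n})$ bound on bandit swap regret.

\subsection{Full-Information Algorithm}

With full information, the number of targets need not be fixed in advance. We add a small charge to every real update and count it as credit. Assume that $T\ge64$, and set
\[
\Lambda=3\ln n,\qquad D=1+\lceil\log_2n\rceil,\qquad\eta=\tfrac18,\qquad b_0=\sqrt T/n .
\]

\begin{algorithm}[ht]
\caption{Tolled division with full information}\label{alg:full}
\begin{algorithmic}
\For{$t=1,2,\dots,T$}
\State \Call{CollectTolls}{}
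\State Split piece $t$ according to $p_t=p$, and observe $v_t$
\State \Call{Update}{$z,h$}, where $z_j=1-v_{tj}+4u_j$ and $h_j=u_j^2$
\EndFor
\end{algorithmic}
\end{algorithm}

In a real update $z\in[0,3/2]^n$, so $|u_j(z_j-z_i)|\le\frac32u_j\le\frac3{16}$ and the weights stay positive. An agent with $b_j\ge\sqrt T\ge8$ pays no tolls, and earns further credit at most $T/b_j^2\le1$. Her scale never doubles again. Hence each agent has at most $D\le n$ epochs.

\subsubsection{Regret Analysis}

\begin{theorem}\label{thm:full}
For every sequence of valuations, and for all $k\in[n]$ simultaneously, Algorithm~\ref{alg:full} has
\[
\Env^{(k)}_T\le57\sqrt{kT}\,\ln n .
\]
\end{theorem}

\begin{proof}
Let $u_t$ be the vector $u$ used in the real update of round $t$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
\ln F_{t,ji}\ge u_{tj}(v_{ti}-v_{tj})+4u_{tj}^2-4u_{tj}u_{ti}-\tfrac94u_{tj}^2\ge u_{tj}(v_{ti}-v_{tj}-4u_{ti})+h_{tj}.
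\]
So \eqref{eq:hyp} holds with $\xi=0$ and $g_t=4p_{tj}u_{ti}$.

Let $\phi$ have target set $I$ with $|I|\le k$. For $i\in I$, let $\pi_{ti}$ be the sum of $p_{tj}$ over all $j\ne i$ with $\phi(j)=i$. Put $\Gamma=4\Lambda D\le36\ln^2n$. Lemma~\ref{lem:transfer} and \eqref{eq:theta} give
\[
R(\phi)\le\Lambda\sqrt T+4\sum_{i\in I}\sum_t\pi_{ti}u_{ti}+24k\Gamma .
\]
In each round $\sum_{i\in I}\pi_{ti}^2\le1$. Also $\sum_tu_{ti}^2\le\Gamma$, because this sum is part of the credit of $i$. By Cauchy--Schwarz, the middle term is at most $4\sqrt{k\Gamma T}$. Since $R(\phi)\le T$, the last term may be replaced by $\min(T,24k\Gamma)\le5\sqrt{k\Gamma T}$. Thus $R(\phi)\le3\sqrt T\ln n+54\sqrt{kT}\ln n$.
\end{proof}

For $T<64$ the same bound holds for any algorithm. For $2\le k\le T$ it is optimal up to logarithmic factors. Indeed, distributional swap regret with $k$ actions is $\tilde\Omega(\sqrt{kT})$ \cite{dagan}, and that problem embeds in ours by making the other $n-k$ agents copies of the first.

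\section{Impossibility of a Smaller Envy Regret}

We return to bandit feedback and show that the bound of Theorem~\ref{thm:bandit} on the Envy Regret is optimal.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $n\ge2$ and $T\ge n^2$, every bandit algorithm has
\[
\E[\Env_T]\ge c\sqrt{nT}\,\ln n
\]
against some adaptive adversary.
\end{theorem}

The adversary forces the owner to build many bundles, one after another. Each bundle must grow by a constant factor about $\log n$ times. At each of these steps the owner needs to check that nobody else has begun to value the pieces more, and she needs a polynomially small error probability, which costs a second factor $\log n$. Such checks give pieces to agents with low values, and this itself creates envy.

\subsection{Hard Environment}

Let $c_0$ be a small absolute constant, fixed in Lemma~\ref{lem:quiet}, and let $B=c_0\sqrt{nT}\ln n$. Until the last paragraph of the proof, $n$ exceeds a sufficiently large absolute constant. Set
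\[
m=\lfloor n^{1/3}\rfloor,\qquad K=\lfloor\tfrac12\log_7m\rfloor,\qquad\Delta=\frac{64mB}T,\qquad Q=\Bigl\lfloor\frac{10^{-4}\ln m}{(6\Delta)^2}\Bigr\rfloor,\qquad N_w=7^w\Bigl\lfloor\frac T{2m^{3/2}}\Bigr\rfloor .
\]
Since $T\ge n^2$, we have $\Delta\le64c_0n^{-1/6}\ln n$. For large $n$ it follows that
\begin{equation}\label{eq:params}
\Delta\le\frac1{100},\qquad Q\ge\frac{10^{-6}\ln m}{\Delta^2},\qquad K\ln m\ge\frac{\ln^2n}{50},\qquad N_0\ge\frac T{4m^{3/2}}>\frac{4T}n,\qquad N_K\le\frac T{2m}.
\end{equation}

Choose a set $P$ of $\lfloor n/2\rfloor$ agents, not containing agent $1$, and call it the \emph{pool}. The agents outside $P\cup\{1\}$ are \emph{candidates}. A candidate is at first \emph{waiting}, and may later become \emph{active} and then \emph{retired}. Agent $1$ is always waiting. The \emph{plain adversary} uses the following values.
\begin{center}
\begin{tabular}{cccc}
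pool & waiting & active & retired\\ \hline
independent fair coins in $\{0,1\}$ & $1/2+\Delta$ & $1/2+2\Delta$ & $0$
\end{tabular}
\end{center}

There are $m$ consecutive phases. At the start of phase $s$, a waiting candidate $y_s$ with the fewest pieces becomes active, with ties broken by index. At least $n/4$ candidates are waiting, so $y_s$ holds fewer than $N_0$ pieces. For $1\le w\le K$, \emph{window} $w$ of the phase begins just after $y_s$ receives her $N_{w-1}$th piece and ends when she receives her $N_w$th, counting from round $1$. A completed window is \emph{quiet} if the pool receives at most $|P|Q/2$ pieces during it. The phase ends with its first quiet window, or with window $K$ if there is none, and then $y_s$ retires.

After phase $m$, all values are $0$. The horizon may run out before then.

\begin{lemma}\label{lem:quiet}
Suppose that an algorithm has $\E[\Env_T]\le B$ against every adaptive adversary. If $c_0$ is small enough, then against the plain adversary the expected number of phases that end with a quiet window is at least $m/2$.
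\end{lemma}

\begin{proof}
We count only rounds that belong to a phase. Let $X_P$ be the number of pieces given to the pool, and $X_R$ the number given to agents who have already retired. Let $X_s$ be the number given to waiting agents during phase $s$.

The sum $\sum_{j\in P}R_{j1}$ is at most $\Env_T$ and has expectation $\Delta\E[X_P]$. Hence $\E[X_P]\le B/\Delta$. The sum of $R_{j1}$ over all candidates $j$ is at least $X_R/2-\Delta T$. Hence $\E[X_R]\le2B+2\Delta T\le4\Delta T$.

To bound $X_s$, modify the adversary so that all values are $0$ after phase $s$. This does not change the law of $X_s$. Every agent who waits during phase $s$ had the same value as $y_s$ in all earlier rounds. So the surplus of $y_s$ from buying the bundles of these agents is exactly $\Delta X_s$, and $\E[X_s]\le B/\Delta$.

The expected number of pieces not given to the active agent is therefore at most
\[
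(m+1)B/\Delta+4\Delta T\le T/32+T/25\le T/8 .
\]
Active agents receive at most $mN_K\le T/2$ pieces. By Markov's inequality, all $m$ phases are completed with probability at least $3/4$.

A completed phase with no quiet window gives at least $K|P|Q/2$ pieces to the pool. By \eqref{eq:params} and $|P|\ge n/3$, the expected number of such phases is at most
\[
\frac{2B}{\Delta K|P|Q}\le3\cdot10^8\,\frac{B\Delta}{n\ln^2n}=3\cdot10^8\cdot64\,c_0^2\,m .
\]
We fix $c_0$ so that this is at most $m/4$. The lemma follows.
\end{proof}

\subsection{Hidden Valuations}

We now let pool agents have high values in a way that the owner cannot detect. The \emph{hiding adversary} differs from the plain one only in the values of the pool during windows.

At the start of each window, it sets $\rho_i=m^{-1/8}$ for each $i\in P$, and draws fresh independent bits $H_i$ with $\Prob(H_i=1)=\rho_i$. As long as $\rho_i\le1/2$, the value $v_{ti}$ is a fresh Bernoulli draw with mean
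\[
\mu_{ti}=\begin{cases}\frac12+3\Delta&\text{if }H_i=1,\\[2pt] \frac12-3\Delta\,\dfrac{\rho_i}{1-\rho_i}&\text{if }H_i=0.\end{cases}
\]
Whenever $i$ receives a piece during this time, $\rho_i$ is multiplied by $1+6\Delta$ if she pays $1$, and by $1-6\Delta$ if she pays $0$. Once $\rho_i>1/2$, it stays fixed, and $\mu_{ti}=1/2$ for the rest of the window. In the rounds of a phase that lie outside the windows, $\mu_{ti}=1/2$ as well. Note that $\mu_{ti}\ge1/2-3\Delta$ throughout the phases.

The owner's \emph{history} consists of her random seed and all recipients and payments so far.

\begin{lemma}\label{lem:hide}
The history has the same law against the hiding adversary as against the plain one. At any time during a window, including its end, the bits $H_i$ are conditionally independent given the history, and $H_i=1$ has conditional probability $\rho_i$.
\end{lemma}

\begin{proof}
We use induction on the rounds. The claim about the bits holds at the start of a window. The history determines the next recipient, the phases and windows, the numbers $\rho_i$, and all values outside the pool. The only case to check is thus a piece given, during a window, to some $i\in P$ with $\rho_i\le1/2$. Given the history, she pays $1$ with probability
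\[
\rho_i\Bigl(\frac12+3\Delta\Bigr)+(1-\rho_i)\Bigl(\frac12-\frac{3\Delta\rho_i}{1-\rho_i}\Bigr)=\frac12,
\]
as against the plain adversary. The likelihood of the payment depends on no bit other than $H_i$, so independence is preserved. By Bayes' rule, the new probability of $H_i=1$ is $\rho_i(1\pm6\Delta)$, according to the payment.
\end{proof}

\subsection{Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an algorithm has $\E[\Env_T]\le B$ against every adaptive adversary, and run it against the hiding adversary.

Call $i\in P$ \emph{erratic} in a window if $\rho_i$ leaves $[m^{-1/4},1/2]$ within her first $Q$ pieces of that window. For large $m$, this requires $\ln\rho_i$ to move by at least $\frac1{10}\ln m$. Write $\ln(1\pm6\Delta)=\pm\alpha-\beta$, where $0\le\alpha\le12\Delta$ and $0\le\beta\le(6\Delta)^2$. By Lemma~\ref{lem:hide}, each sign is a fair coin given the preceding history. Since $Q\beta\le10^{-4}\ln m$, the walk with steps $\pm\alpha$ must reach $\frac1{20}\ln m$ in absolute value within $Q$ steps. By the maximal form of Hoeffding's inequality, this has probability at most
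\[
2\exp\Bigl(-\frac{(\ln m)^2}{800\,Q\alpha^2}\Bigr)\le2m^{-3}\le m^{-2}.
\]
There are at most $mK\le m^2$ windows. So the expected number of pairs of a window and an agent erratic in it is at most $|P|$.

Call a pair $(s,i)$ with $i\in P$ \emph{good} if phase $s$ ends with a quiet window in which $i$ receives at most $Q$ pieces and is not erratic. In a quiet window, at least half of the pool agents receive at most $Q$ pieces. By Lemmas~\ref{lem:quiet} and~\ref{lem:hide}, the expected number of good pairs is at least
\[
\frac m2\cdot\frac{|P|}2-|P|\ge\frac{m|P|}5 .
\]

For $j\notin P$ and $i\in P$, let $\bar R_{ji}$ be $R_{ji}$ with each $v_{ti}$ replaced by its mean $\mu_{ti}$, where $\mu_{ti}=0$ after phase $m$. Let $(s,i)$ be good, and let window $w$ end phase $s$. Then $\rho_i$ stayed in $[m^{-1/4},1/2]$ throughout this window. Goodness is determined by the history at the end of the window. So by Lemma~\ref{lem:hide}, given that history, $H_i=1$ with probability at least $m^{-1/4}$.

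Suppose that $H_i=1$. Each of the $6N_{w-1}$ pieces that $y_s$ receives in the window contributes $\Delta$ to $\bar R_{y_si}$. Each of her $N_{w-1}$ earlier pieces contributes at least $-5\Delta$. Her later pieces contribute at least $0$, since she has retired. Therefore
\[
\bar R_{y_si}\ge\Delta N_{w-1}\ge\Delta N_0\ge\frac{16B}{\sqrt m}.
\]

The draws $v_{ti}$ with $i\ne a_t$ influence neither the owner nor the adversary. Given the final history and all the bits, they still have means $\mu_{ti}$. Jensen's inequality thus gives $\E[(R_{ji})_+]\ge\E[(\bar R_{ji})_+]$. The agents $y_s$ are distinct, so averaging over the pool yields
\[
\E[\Env_T]\ge\frac1{|P|}\sum_{i\in P}\sum_{j\notin P}\E[(\bar R_{ji})_+]\ge\frac m5\cdot m^{-1/4}\cdot\frac{16B}{\sqrt m}>B .
\]
This contradiction proves the theorem for all $n$ above an absolute constant.

For the remaining $n$ we use Theorem~5.1 of Auer et al.\ \cite{auer}: for all $n\ge2$ and $T$, there is a distribution over valuations under which every algorithm has $\E[\Rev_T]\ge\frac1{20}\min(\sqrt{nT},T)$. Since $\Env_T\ge\Rev_T$ and $\ln n$ is bounded in this range, it suffices to take $c$ small enough.
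\end{proof}

\section{Conclusion}

When fairness is judged at the prices that the agents pay, it is compatible with revenue against every adversary. An owner who sees only the payments can bring the bundles within $O(\sqrt{nT}\log n)$ of a market equilibrium, and for $T\ge n^2$ no algorithm does better against adaptive adversaries. The tolls behind this result also show that the difficulty of competing with a swap is governed by its number of targets, regardless of how many actions it moves.

Two questions are not settled here. Our lower bound uses an adaptive adversary, so for valuations fixed in advance we place the minimax Envy Regret only between the orders $\sqrt{nT}$ and $\sqrt{nT}\log n$. We also do not prove that the factor $\sqrt k$ for coalitions is necessary under bandit feedback.

\end{document}
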